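\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb, hyperref}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Stability in stochastic hypergraph matching with scarce items: exact criteria, stability regions, and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic matching on weighted hypergraphs, a matching may produce items as well as consume them, and some classes, such as tools or intermediate parts, never arrive from outside. Nguyen and Bu\v{s}i\'{c} characterised stability assuming that a shortage of such items never blocks a matching, and that the arriving batches have a finite second moment.

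We remove both assumptions, provided that the weights are integers on the classes whose stock is limited. The other weights are arbitrary reals, the batches are i.i.d.\ with finite mean and any correlation between classes, and matchings are executed one after another from a given initial buffer. We obtain two equivalent necessary and sufficient criteria, in discrete and in continuous time. One of them is a linear condition on the subgraphs of a finite graph that does not depend on the arrival rates.

Suppose further that the stock of every class without arrivals is prescribed, and that the batches span the space of the remaining classes. The stability regions of integer-weighted models are then exactly the finite unions of open rational polyhedral cones in the positive orthant. A maximally stable arrival-rate agnostic policy need not exist, and we determine when it does. Finally, stabilisability is EXPSPACE-complete for integer weights and finitely supported rational arrival laws, and it is undecidable if the scarce classes may carry weights in $\Z[\sqrt2]$.
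\end{abstract}

\section{Introduction}

This article concerns necessary and sufficient criteria for the stability of stochastic matching on weighted hypergraphs, a model introduced by Nguyen and Bu\v{s}i\'{c} \cite{NB2}. There is a finite set $V$ of item classes, a finite set $E$ of matching types, and a real matrix $G$. A type-$e$ matching consumes $G_{v,e}$ items of class $v$ when this weight is positive, and produces $|G_{v,e}|$ of them when it is negative. Batches of items arrive independently with a common law $\mu$, of mean $\bar\mu$. One looks for a policy under which the buffer always comes back to a compact set in finite expected time.

\subsection{Scarce items}

Negative weights allow classes which have no external arrivals and yet take part in the matchings: pallets, moulds, machines, catalysts. For general weights, the criterion of \cite[Theorem 7.1]{NB2} is obtained by grouping matchings into combinations with no net effect on these classes. A combination may still need to borrow such items while it runs, so it is assumed in \cite[Section 7]{NB2} that their initial stock is large enough never to stand in the way.

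Without this assumption the answer is of a different nature. Consider two raw materials, arriving one item at a time, and a machine that is set once and for all to one of two modes. In the first mode it processes the bundles $(1,0)$ and $(2,1)$, and in the second the bundles $(0,1)$ and $(1,2)$. With two machines, all positive arrival rates can be stabilised. With one machine, the stability region is
\[
\{\bar\mu_1>2\bar\mu_2>0\}\cup\{\bar\mu_2>2\bar\mu_1>0\},
\]
which is not even connected (see Theorem \ref{thm:regions}). The matrix $G$ is the same in both cases, so no condition on $G$ and $\mu$ alone can decide stability. In general the stock may also be built up, converted or spent, and infinitely many stocks may be within reach.

\subsection{Literature review}

\subsubsection{Stability criteria}

For graphs, stability was characterised by Bu\v{s}i\'{c}, Gupta and Mairesse \cite{BGM}, by Mairesse and Moyal \cite{MM}, and in linear algebraic terms by Comte et al.\ \cite{Comte}. For hypergraphs, Nguyen and Bu\v{s}i\'{c} \cite{NB1} and, in an equivalent form, Mathieu \cite{Mathieu} showed that stability amounts to $G$ being surjective and $G\lambda=\bar\mu$ having a positive solution. Real weights, batches with a finite second moment and continuous time were added in \cite{NB2}.

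The most recent result on general weights that we know of is \cite[Theorem 5.1]{NB4}, which extends the same linear criterion to signed weights, again with a finite second moment. In that paper a collection of matchings is feasible as soon as its \emph{net} consumption is available, so a shortage of borrowed items cannot occur. We take two ideas from it. Dual vectors witness instability, and a policy may wait until the buffer enters a cone and then round a fractional solution \cite[Lemmas 3.1 and 5.1]{NB4}. The authors credit an earlier version of their dual criterion, with a deterministic-review policy, to Verm\`es.

\subsubsection{Vector addition systems}

With integer weights, the scarce classes evolve as a vector addition system, or Petri net. We use the coverability graph of Karp and Miller \cite{KM}, the bounds of Lipton \cite{Lipton} and Rackoff \cite{Rackoff} on coverability, and the work of Leroux on mutual reachability \cite{Leroux13,Leroux19,Leroux22}. Passing from circulations to closed walks by Euler's theorem, and ordering steps so as to stay near a segment, are standard devices in that area; see for instance \cite{KS,Leroux13,Leroux22}.

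Probabilistic vector addition systems have been studied with respect to long-run frequencies \cite{BKKN}, qualitative reachability \cite{ACMSS} and termination time \cite{BCKNV}. Our problem differs in that randomness only adds items, and the controller may act arbitrarily often between two arrivals. We are not aware of an earlier stability criterion for matching models with a prescribed stock.

\subsection{Contributions and organisation}

Throughout, the batches are i.i.d.\ with finite mean. Except in Subsection \ref{sub:irrational}, the weights on the scarce classes are integers. Our results are the following.
\begin{itemize}
\item In Sections \ref{sec:necessity} and \ref{sec:sufficiency}, we prove that Conditions \eqref{eq:circcond} and \eqref{eq:loopcond} are each necessary and sufficient for stability from a prescribed stock (Theorem \ref{thm:main}). Necessity holds against all history-dependent randomised policies, and a deterministic stationary size-based policy suffices. When no class is scarce, we recover the known linear criterion under a first moment assumption, extend it to batches confined to a subspace, and say explicitly how much stock is enough (Corollary \ref{cor:abundant}).

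\item In Section \ref{sec:regions}, every class without arrivals is scarce and the batches span the space of the other classes. We find all the stability regions of integer-weighted models (Theorem \ref{thm:regions}). We also show that an arrival-rate agnostic maximally stable policy exists exactly when a single reachable stock serves the whole region (Theorem \ref{thm:agnostic}).

\item In Section \ref{sec:complexity}, we show that stabilisability is EXPSPACE-complete for integer weights and finitely supported rational laws (Theorem \ref{thm:expspace}). It becomes undecidable when six classes without arrivals may have weights in $\Z[\sqrt2]$ (Theorem \ref{thm:undecidable}). Hence no decidable criterion can simply drop our integrality assumption.

\item In Section \ref{sec:continuous}, we extend the criteria to continuous time, with a subordinator of finite mean as input (Theorem \ref{thm:continuous}).
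\end{itemize}
Section \ref{sec:prelim} fixes the model, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models}

Let $G\in\R^{V\times E}$ have columns $G_e$, and put $a=\max_{v,e}|G_{v,e}|$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the $\ell^1$ norm, and $y_I$ is the restriction of $y$ to $I\subseteq V$.

A \emph{word} is a finite sequence $w=e_1\cdots e_n$ of matching types. Its length is $|w|=n$ and its net consumption is $G_w=G_{e_1}+\dots+G_{e_n}$.

\begin{definition}
A word $w$ is admissible at $y\in\R_{\geq0}^V$ if $y-G_{w'}\geq0$ for every prefix $w'$ of $w$. We then say that $w$ leads from $y$ to $y-G_w$.
\end{definition}

The batches $A_1,A_2,\ldots$ are i.i.d.\ with law $\mu$ on $\R_{\geq0}^V$, and $S(t)=A_1+\dots+A_t$. We assume that $\bar\mu=\E[A_1]$ is finite and non-zero. Let $L$ be the linear span of the support of $\mu$, and let $F=\{v\mid\bar\mu_v>0\}$ be the set of \emph{fed} classes. Viewing $\R^F$ as a subspace of $\R^V$, we have $\bar\mu\in L\subseteq\R^F$. We call $\mu$ \emph{non-degenerate} if $L=\R^F$, as is the case when items arrive one at a time.

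A matching model is a triple $(G,\mu,z)$, where $z\in\R_{\geq0}^V$ is the initial buffer.

\subsection{Matching policies}

The history $\mathcal H_t$ is generated by $A_1,\ldots,A_t$ and by auxiliary random variables, which are independent of the arrivals and whose law does not depend on $\mu$. A policy chooses at each time $t\geq1$ an $\mathcal H_t$-measurable word $w(t)$, admissible at $Z(t-1)+A_t$. The buffer evolves by
\[
Z(0)=z,\qquad Z(t)=Z(t-1)+A_t-G_{w(t)}.
\]
One family of policies will be enough for us.

\begin{definition}
Let $C\subset\R_{\geq0}^V$ be compact, and fix an enumeration of the words. At time $t$, the policy $\Phi_C$ executes the first word that leads from $Z(t-1)+A_t$ into $C$. If there is none, it makes no matching.
\end{definition}

This policy is deterministic, stationary and size-based. It is measurable, since the states from which a given word leads into $C$ form a closed set.

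\subsection{Stability}

Following \cite{NB2}, a policy \emph{stabilises} $(G,\mu,z)$ if there is a compact set $C$ such that, for every $T\geq0$,
\[
\E\left[\inf\{t\geq0\mid Z(T+t)\in C\}\mid\mathcal H_T\right]<\infty\quad\text{almost surely}.
\]
In particular, $Z$ then visits $C$ at arbitrarily large times, almost surely.

\begin{remark}
\label{rem:initial}
The initial buffer is part of the model, and $C$ may depend on it, as in the closed networks discussed in \cite{NB2}. When a stock is conserved, no single compact set could serve all initial buffers. The necessity proofs of \cite{NB2,NB4}, on the other hand, let the initial buffer grow while $C$ stays fixed. This is why they obtain the surjectivity of $G$, where we obtain a condition relative to $L$.
\end{remark}

\subsection{Stocks and loops}

We split the classes without arrivals as $V\setminus F=K\sqcup J$. The classes in $K$ are \emph{scarce}: their initial content is a prescribed vector $\kappa$. The classes in $J$ are \emph{abundant}: their initial content may be taken as large as needed. The setting of \cite{NB2} is $K=\emptyset$, whereas $J=\emptyset$ assumes no abundance at all. Our standing assumption is
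\[
G_{v,e}\in\Z\ \text{ for all }v\in K,\ e\in E,\qquad\text{and}\qquad\kappa\in\N^K.
\]
Rational weights on $K$ and a real $\kappa$ reduce to this case: change the unit of each scarce class, and note that the fractional part of its content can then never be used.

\begin{definition}
A stock is a vector $h\in\N^K$. A word $w$ is $K$-admissible at $h$ if $h-(G_{w'})_K\geq0$ for every prefix $w'$, and the stock $h-(G_w)_K$ is then reachable from $h$. A stock is called reachable if it is reachable from $\kappa$. A loop at $h$ is a word $w$ which is $K$-admissible at $h$ and satisfies $(G_w)_K=0$.
\end{definition}

Loops take the place of the generalised matching types of \cite{NB2}. A concatenation of loops at $h$ is a loop at $h$, and a loop at $h$ is a loop at every $h'\geq h$. The next elementary fact will let us replace real combinations of words by actual words.

\begin{lemma}
\label{lem:basis}
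Let $U$ be an open subset of a finite-dimensional real vector space $W$, let $D$ be a dense subset of $U$, and let $x\in U\setminus\{0\}$. Then $D$ contains a basis of $W$ in which all the coordinates of $x$ are positive.
\end{lemma}
\begin{proof}
Let $r=\dim W$. Choose $u_1,\ldots,u_r$ which sum to zero and span a complement of $\R x$. For small $\varepsilon>0$, the vectors $x+\varepsilon u_i$ lie in $U$ and sum to $rx$, and they form a basis of $W$. Being a basis in which $x$ has positive coordinates is an open condition, so we can move these vectors into $D$.
\end{proof}

\section{The coverability graph and a necessary condition}
\label{sec:necessity}

\subsection{The coverability graph}

There may be infinitely many reachable stocks. The construction of Karp and Miller \cite{KM} summarises them in a finite graph, using a symbol $\omega$ for ``as large as desired''. By convention $\omega>n$ and $\omega-n=\omega$ for every integer $n$. We recall a version of it, with a proof of the properties that we need.

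We grow a tree in which each node $p$ has a value $\ell(p)\in(\N\cup\{\omega\})^K$, starting from a root of value $\kappa$. A node with the same value as one of its strict ancestors is a \emph{repeat} and has no children. Any other node $p$ has one child, joined by an arc labelled $e$, for each $e\in E$ such that $r=\ell(p)-(G_e)_K\geq0$. The value of this child is defined as follows.
\begin{itemize}
\item Suppose that some ancestor $p'$ of $p$, possibly $p$ itself, has $\omega$ in the same coordinates as $r$ and satisfies $\ell(p')\leq r$ and $\ell(p')\neq r$. We select one such $p'$. The value is $r$, with $\omega$ written in every coordinate where $\ell(p')$ is smaller than $r$.
\item Otherwise, the value is $r$.
\end{itemize}
The \emph{coverability graph} is obtained by merging each repeat with the ancestor of the same value. It is computed from $\kappa$ and the rows of $G$ indexed by $K$.

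\begin{lemma}[Karp and Miller]
\label{lem:KM}
The coverability graph is finite and has the following properties.
\begin{enumerate}
\item[(i)] Every word that is $K$-admissible at $\kappa$ labels exactly one walk from the root.
\item[(ii)] Let $w$ label a closed walk from $p$. If a stock $h$ agrees with $\ell(p)$ on the finite coordinates and is at least $a|w|$ on the others, then $w$ is $K$-admissible at $h$.
\item[(iii)] For every node $p$ and every $N\in\N$, some reachable stock agrees with $\ell(p)$ on the finite coordinates and is at least $N$ on the others.
\end{enumerate}
\end{lemma}
\begin{proof}
The set of $\omega$-coordinates can only grow along an arc. On an infinite branch it would be constant from some point on, and by Dickson's lemma we would find beyond that point a node $p'$ and a strict descendant $p''$ with $\ell(p')\leq\ell(p'')$. If the values are equal, $p''$ is a repeat. If not, a new $\omega$ would have been created at $p''$. Both are impossible, so the tree is finite by K\H{o}nig's lemma.

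Property (i) follows by induction on the length of the word: the current stock agrees with the value of the current node on its finite coordinates, and at most one arc with a given label leaves each node. For (ii), the set of $\omega$-coordinates is constant along a closed walk. On the finite coordinates, the successive stocks are therefore the values of the nodes, which are non-negative. The other coordinates cannot be overdrawn by $|w|$ matchings.

We prove (iii) by induction down the tree. It holds at the root. If it holds for $\ell(p)$, it holds for $r=\ell(p)-(G_e)_K$, by executing $e$ from a stock whose $\omega$-coordinates are large. Suppose that the child of $p$ receives new $\omega$'s because of $p'$. Let $u$ label the path from $p'$ to this child, and let $I$ be the set of finite coordinates of $r$. No $\omega$ is created between $p'$ and $p$. Hence, on the coordinates in $I$, the word $u$ is admissible at $\ell(p')$ and adds $r-\ell(p')\geq0$. On these coordinates, $u^N$ is thus admissible at $r$ and leads to $r+N(r-\ell(p'))$. The remaining coordinates stay above $N$ if they start high enough. This gives (iii) for the child.
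\end{proof}

\subsection{Necessary condition for stability}

By Lemma \ref{lem:KM}(i), the matchings of any policy trace a walk in the coverability graph. If the policy is stable, we expect this walk to settle in a strongly connected part, where its arc frequencies balance the mean arrivals. That part should also have enough freedom to follow the fluctuations of the arrivals.

A \emph{subgraph} $\Gamma$ is a set of arcs together with their endpoints. A \emph{circulation} on $\Gamma$ is a real function $f$ on its arcs whose inflow and outflow agree at each node. Writing $e(\alpha)$ for the label of an arc $\alpha$, we put $G[f]=\sum_\alpha f_\alpha G_{e(\alpha)}$. Our first condition is the following.
\begin{equation}
\label{eq:circcond}
\textrm{\parbox{.82\textwidth}{The coverability graph has a strongly connected subgraph $\Gamma$ such that $\bar\mu=G[f]$ for some circulation $f$ that is positive on every arc of $\Gamma$, and every vector of $L$ equals $G[f']$ for some circulation $f'$ on $\Gamma$.}}
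\end{equation}

It is not enough to look at the arcs that are used infinitely often on a sample path. A policy could stay in a critical part of the graph forever with positive probability, and still keep its expected return times finite by leaving whenever an excursion lasts too long. We will use a subgraph from which such an escape no longer happens. The probabilistic input is the next lemma.

\begin{lemma}
\label{lem:walk}
Consider a policy that stabilises $(G,\mu,z)$ with compact set $C$, and let $\eta\in\R^V$ satisfy $\langle\eta,\bar\mu\rangle\leq0$. Suppose that there are a time $T$, an event $B\in\mathcal H_T$ of positive probability and a constant $b$ such that, almost surely on $B$,
\[
\langle\eta,S(t)-S(T)\rangle\geq-b\qquad\text{for all }t\geq T\text{ with }Z(t)\in C.
\]
Then $\eta$ is orthogonal to $L$.
\end{lemma}
\begin{proof}
Put $X(t)=\langle\eta,S(t)\rangle$. If $\eta$ is not orthogonal to $L$, then $X(1)$ is not almost surely zero. Its mean is non-positive, so it is negative with positive probability. By independence, there is $T'>T$ such that
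\[
B'=B\cap\{X(T')-X(T)\leq-b-1\}\in\mathcal H_{T'}
\]
has positive probability. On $B'$, the time needed to reach $C$ from time $T'$ is at least
\[
\sigma=\inf\{t\geq0\mid X(T'+t)-X(T')\geq1\}.
\]
As $\sigma$ is independent of $\mathcal H_{T'}$, stability forces $\E[\sigma]<\infty$. Wald's identity then gives
\[
1\leq\E[X(T'+\sigma)-X(T')]=\langle\eta,\bar\mu\rangle\,\E[\sigma]\leq0,
\]
a contradiction.
\end{proof}

\begin{lemma}
\label{lem:necessity}
If $(G,\mu,z)$ is stabilisable for some $z$ with $z_K=\kappa$, then Condition \eqref{eq:circcond} holds.
\end{lemma}
\begin{proof}
Fix a stabilising policy and its compact set $C$. Let $p(t)$ be the node reached by its walk at time $t$.

\emph{Choice of the subgraph.} Call a subgraph $\Gamma$ a \emph{trap} if there are $T\in\N$ and $B\in\mathcal H_T$ with $\P(B)>0$ such that, almost surely on $B$, every arc traversed after time $T$ belongs to $\Gamma$. The whole graph is a trap. Let $\Gamma$ be a trap with the fewest arcs, and let $T$ and $B$ be as in the definition. Shrinking $B$, we may assume that on $B$ the vector $Z(T)$ is bounded and $p(T)$ is a fixed node $p_0$. The trap $\Gamma$ has at least one arc, because without matchings the buffer tends to infinity.

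For $\alpha\in\Gamma$, let $N_\alpha(t)$ count the traversals of $\alpha$ during $(T,t]$. We claim that
\begin{equation}
\tag{$*$}\label{eq:unbounded}
N_\alpha(\infty)\text{ is not essentially bounded on }B.
\end{equation}
Otherwise, let $n$ be its essential supremum on $B$. For some integer $T'\geq T$, the event $B\cap\{N_\alpha(T')=n\}$ has positive probability. On this event, $\alpha$ is almost surely never used after $T'$. So $\Gamma\setminus\{\alpha\}$ is a trap, contrary to minimality.

By \eqref{eq:unbounded}, each arc of $\Gamma$ is traversed twice by some walk in $\Gamma$ that starts from $p_0$. Each arc is thus accessible from $p_0$ in $\Gamma$ and lies on a cycle of $\Gamma$. Hence $\Gamma$ is strongly connected.

\emph{Dual vectors.} Let $\mathcal K=\{G[f]\mid f\geq0\text{ is a circulation on }\Gamma\}$, a polyhedral cone. Let $\eta$ be non-negative on $\mathcal K$ and satisfy $\langle\eta,\bar\mu\rangle\leq0$. We show that $\eta$ is orthogonal to both $L$ and $\mathcal K$.

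Give each arc $\alpha$ the cost $\langle\eta,G_{e(\alpha)}\rangle$. No cycle of $\Gamma$ has negative cost, so the least cost $\phi(p)$ of a walk from $p_0$ to $p$ in $\Gamma$ is finite. For an arc $\alpha$ from $p$ to $p'$, put
\[
\rho_\alpha=\phi(p)+\langle\eta,G_{e(\alpha)}\rangle-\phi(p')\geq0.
\]
Summing along the walk of the policy, we get, almost surely on $B$,
\[
\sum_{\alpha\in\Gamma}\rho_\alpha N_\alpha(t)=\langle\eta,Z(T)+S(t)-S(T)-Z(t)\rangle+\phi(p_0)-\phi(p(t)).
\]
There is therefore a constant $b$ such that, whenever $t\geq T$ and $Z(t)\in C$,
\[
0\leq\sum_{\alpha\in\Gamma}\rho_\alpha N_\alpha(t)\leq b+\langle\eta,S(t)-S(T)\rangle.
\]
By Lemma \ref{lem:walk}, $\eta$ is orthogonal to $L$, so the right-hand side equals $b$ almost surely. Letting $t$ tend to infinity along the visits to $C$, we find that $N_\alpha(\infty)\leq b/\rho_\alpha$ on $B$ whenever $\rho_\alpha>0$. By \eqref{eq:unbounded}, all the $\rho_\alpha$ vanish. Consequently $\langle\eta,G[f]\rangle=\sum_\alpha f_\alpha\rho_\alpha=0$ for every circulation $f$ on $\Gamma$.

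\emph{Conclusion.} If $\eta$ is orthogonal to $\mathcal K$, the previous step applies to $\eta$ or to $-\eta$, so $\eta$ is orthogonal to $L$. Hence $L\subseteq\spn\mathcal K$, which is the second half of Condition \eqref{eq:circcond}. In particular $\bar\mu\in\spn\mathcal K$.

Suppose that $\bar\mu$ is not in the relative interior of $\mathcal K$. Separation within $\spn\mathcal K$ gives a non-zero $\eta\in\spn\mathcal K$ that is non-negative on $\mathcal K$ and has $\langle\eta,\bar\mu\rangle\leq0$. Such a vector is orthogonal to $\mathcal K$, which is absurd. So $\bar\mu$ is in the relative interior. Since $\Gamma$ is strongly connected, it carries a positive circulation $f_0$. For small $\varepsilon>0$ we have $\bar\mu-\varepsilon G[f_0]=G[f_1]$ for some circulation $f_1\geq0$, and $f=f_1+\varepsilon f_0$ is as required.
\end{proof}

\section{Loop criterion and equivalence of criteria}
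\label{sec:sufficiency}

\subsection{Loop criterion}

Our second condition has the shape of the criterion in \cite[Theorem 7.1]{NB2}. The essential addition is that all the combinations must be executable from one and the same reachable stock.
\begin{equation}
\label{eq:loopcond}
\textrm{\parbox{.82\textwidth}{There are a reachable stock $h$ and loops $w_1,\ldots,w_k$ at $h$ such that the matrix $M=(G_{w_1},\ldots,G_{w_k})$ satisfies $L\subseteq\im M$, and $M\lambda=\bar\mu$ has a solution $\lambda\in\R_{>0}^k$.}}
\end{equation}

\begin{lemma}
\label{lem:circ-to-loop}
Condition \eqref{eq:circcond} implies Condition \eqref{eq:loopcond}. Moreover, whenever Condition \eqref{eq:loopcond} holds, the columns of $M$ can be taken linearly independent, so that $k\leq\rank G$.
\end{lemma}
\begin{proof}
Let $W$ be the space of circulations $f'$ on $\Gamma$ with $G[f']_K=0$. It is defined by equations with integer coefficients, so its rational points are dense in it. The vectors of $L$ vanish on $K$. Hence $f\in W$ and $L\subseteq G[W]$. Apply Lemma \ref{lem:basis} to the set of positive elements of $W$ and clear denominators. We obtain a basis $f_1,\ldots,f_k$ of $W$ made of positive integer circulations, with $f=\sum_i\lambda_if_i$ and all $\lambda_i>0$.

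Fix a node $p$ of $\Gamma$. By Euler's theorem, some closed walk from $p$ traverses each arc $\alpha$ exactly $(f_i)_\alpha$ times. Its label $w_i$ satisfies $G_{w_i}=G[f_i]$. By Lemma \ref{lem:KM}(ii) and (iii), all the $w_i$ are $K$-admissible at a common reachable stock $h$, so they are loops at $h$. We have $M\lambda=G[f]=\bar\mu$ and $\im M=G[W]\supseteq L$.

For the last claim, apply Lemma \ref{lem:basis} in the space $\im M$, with $U=M\R_{>0}^k$, $D=M\Q_{>0}^k$ and $x=\bar\mu$. Each element of $D$ has a positive multiple of the form $G_w$, where $w$ is a concatenation of the $w_i$.
\end{proof}

\subsection{Sufficiency of Condition \eqref{eq:loopcond}}

Two points need care. A loop may borrow items outside $K$, so the order of execution matters. Also, the waiting time must be controlled with a first moment only, whereas the union bound in \cite[Lemma 5.1]{NB4} uses a second moment. We treat these points in turn.

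\begin{lemma}
\label{lem:interleave}
Let $w_1,\ldots,w_k$ be loops at $h$, with matrix $M$, and let $\beta\geq a\sum_i|w_i|$. Let $c,y\in\R^V$ be equal to $h$ on $K$ and at least $2\beta$ outside $K$. If $y-c\in M\R_{\geq0}^k$, then some word leads from $y$ into $c+M[0,1]^k$.
\end{lemma}
\begin{proof}
Write $y-c=Mx$ with $x\geq0$. Take $\lfloor x_i\rfloor$ copies of $w_i$, give the $j$-th copy the stamp $j/x_i\in(0,1]$, and execute all the copies in the order of their stamps, breaking ties arbitrarily. When a copy with stamp $\tau$ is about to start, the number $n_i$ of completed copies of $w_i$ satisfies $\tau x_i-1\leq n_i\leq\tau x_i$. The buffer is then
\[
y-Mn=(1-\tau)y+\tau c+M(\tau x-n),\qquad\tau x-n\in[0,1]^k.
\]
It equals $h$ on $K$ and is at least $2\beta-\beta=\beta$ elsewhere, so the next copy is admissible. The final buffer is $c+M(x-\lfloor x\rfloor)$.
\end{proof}

We call \emph{gauge} a function $g:L\to\R$ which is the maximum of finitely many linear forms, each equal to $-1$ at $\bar\mu$.

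\begin{lemma}
\label{lem:waiting}
Let $C\subset\R_{\geq0}^V$ be compact, let $g$ be a gauge, and let $n\geq0$. Suppose that some word leads from $y+s$ into $C$ whenever $y\in C\cup\{z\}$, $s\in L$ and $g(s)\leq-n$. Then $\Phi_C$ stabilises $(G,\mu,z)$. More precisely, there is a constant $b$ such that, for all $T$,
\[
\E\left[\inf\{t\geq1\mid Z(T+t)\in C\}\mid\mathcal H_T\right]\leq b\,(1+\|Z(T)\|).
\]
\end{lemma}
\begin{proof}
A gauge is subadditive, and it satisfies $g(s+t\bar\mu)=g(s)-t$ and $|g(s)|\leq b_0\|s\|$ for some $b_0$. By the law of large numbers in $L^1$, there is $m\geq1$ with
\[
\E[g(S(m))]\leq-m+b_0\,\E\|S(m)-m\bar\mu\|<0.
\]
The policy $\Phi_C$ matches only in order to enter $C$. So $Z(T)=y+s$, where $y\in C\cup\{z\}$ and $s\in L$ is the sum of the arrivals since the last visit to $C$, or since time $0$ if there was none. Note that $\|s\|\leq\|Z(T)\|$. The variables
\[
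\xi_j=g\big(S(T+jm)-S(T+(j-1)m)\big),\qquad j\geq1,
\]
are i.i.d., integrable, of negative mean, and independent of $\mathcal H_T$. By subadditivity,
\[
g\big(s+S(T+jm)-S(T)\big)\leq g(s)+\xi_1+\dots+\xi_j.
\]
Let $\nu$ be the first $j\geq1$ for which the right-hand side is at most $-n$. If the buffer has not entered $C$ strictly between times $T$ and $T+\nu m$, it does so at time $T+\nu m$, by hypothesis. Finally, a random walk with negative mean goes below the level $-x$ in expected time $O(1+\max(x,0))$, as one sees by truncating its steps from below and using Wald's identity. Taking $x=n+g(s)$ gives the bound.
\end{proof}

\begin{lemma}
\label{lem:sufficiency}
Assume Condition \eqref{eq:loopcond}. Let $\pi$ be a word that is $K$-admissible at $\kappa$ and leads to the stock $h$, and put $\beta=a(|\pi|+\sum_i|w_i|)$. If $z_K=\kappa$ and $z_v\geq4\beta$ for all $v\in J$, then $\Phi_C$ stabilises $(G,\mu,z)$ for some compact set $C$.
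\end{lemma}
\begin{proof}
Choose $n\geq0$ such that $n\bar\mu_v\geq4\beta$ for all $v\in F$, and put
\[
c=z+n\bar\mu-G_\pi,\qquad C=c+M[0,1]^k.
\]
The vector $c$ equals $h$ on $K$ and is at least $3\beta$ elsewhere. So the points of $C$ equal $h$ on $K$ and are at least $2\beta$ elsewhere.

Since $L\subseteq\im M$ and $\bar\mu\neq0$, there is a linear map $\Lambda:L\to\R^k$ such that $M\Lambda s=s$ for all $s\in L$ and $\Lambda\bar\mu=\lambda$. Define the gauge
\[
g(s)=\max\left\{\max_{i\leq k}\frac{-(\Lambda s)_i}{\lambda_i},\ \max_{v\in F}\frac{-s_v}{\bar\mu_v}\right\}.
\]
By construction,
\begin{equation}
\label{eq:gauge}
g(s)\leq0\quad\Longrightarrow\quad s\geq0\ \text{ and }\ s\in M\R_{\geq0}^k.
\end{equation}

Let $g(s)\leq-n$. Then \eqref{eq:gauge} applies to both $s$ and $s'=s-n\bar\mu$. If $y\in C$, Lemma \ref{lem:interleave} gives a word leading from $y+s$ into $C$. The vector $z+s$ equals $\kappa$ on $K$ and is at least $4\beta$ elsewhere, so $\pi$ is admissible at $z+s$. It leads to $c+s'$, from which Lemma \ref{lem:interleave} again gives a word leading into $C$. We conclude by Lemma \ref{lem:waiting}.
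\end{proof}

Lemmas \ref{lem:necessity}, \ref{lem:circ-to-loop} and \ref{lem:sufficiency} together prove our main result.

\begin{theorem}
\label{thm:main}
Let $G\in\R^{V\times E}$ have integer entries in the rows of the scarce classes $K$, let $\kappa\in\N^K$, and let $\mu$ have a finite non-zero mean. The following are equivalent.
\begin{enumerate}
\item[(a)] The model $(G,\mu,z)$ is stabilisable for some $z$ with $z_K=\kappa$.
\item[(b)] There is $N$ such that, for every $z$ with $z_K=\kappa$ and $z_v\geq N$ for all $v\in J$, the model $(G,\mu,z)$ is stabilised by a policy of the form $\Phi_C$.
\item[(c)] Condition \eqref{eq:circcond} holds.
\item[(d)] Condition \eqref{eq:loopcond} holds.
\end{enumerate}
In that case, at most $\rank G$ loops are needed in (d). In particular, when $J=\emptyset$, either condition decides stabilisability from any given initial buffer $z$, with $\kappa=z_K$.
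\end{theorem}

\subsection{Abundant stock}

When $K=\emptyset$, there is no restriction on the weights, and the theorem takes the following form.

\begin{corollary}
\label{cor:abundant}
Let $G$ be any real matrix, let $\mu$ have a finite non-zero mean, and suppose that $z_v\geq4a|E|$ for all $v\notin F$. Then $(G,\mu,z)$ is stabilisable if and only if there is $\lambda\in\R_{\geq0}^E$ such that
\[
G\lambda=\bar\mu\qquad\text{and}\qquad L\subseteq\spn\{G_e\mid\lambda_e>0\}.
\]
\end{corollary}
\begin{proof}
For $K=\emptyset$, the coverability graph has one node and one arc for each $e\in E$, so the stated condition is Condition \eqref{eq:circcond}. For sufficiency, apply Lemma \ref{lem:sufficiency} with $\pi$ empty and with the one-letter loops $e$ such that $\lambda_e>0$.
\end{proof}

\begin{remark}
For $L=\R^V$, the condition says that $\bar\mu$ is interior to $G\R_{\geq0}^E$, which is the criterion of \cite{NB2,NB4}. For smaller $L$, surjectivity is not needed (compare Remark \ref{rem:initial}): take one edge whose two classes always arrive in equal amounts. The corollary also holds under the net feasibility convention of \cite{NB4}. Indeed, an admissible word is feasible in that sense, and for $K=\emptyset$ the proof of Lemma \ref{lem:necessity} does not use the order of the matchings within a time step.
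\end{remark}

\section{Stability regions and arrival-rate agnostic policies}
\label{sec:regions}

In this Section, $F$, $G$ and $z$ are fixed, $J=\emptyset$, and all arrival laws are non-degenerate, with finite mean and with $F$ as their set of fed classes.

\subsection{Stability regions}

For a stock $h$, let $\mathcal C_h\subseteq\R^F$ be the set of finite non-negative combinations of the vectors $G_w$, where $w$ is a loop at $h$. Interiors are taken in $\R^F$.

Condition \eqref{eq:loopcond} holds with the stock $h$ if and only if $\bar\mu\in\inter\mathcal C_h$. In one direction, $M\R_{>0}^k$ is open when $\im M=\R^F$. In the other, apply Lemma \ref{lem:basis} to $U=\inter\mathcal C_h$, taking for $D$ the points of $U$ that are non-negative rational combinations of the $G_w$. Stabilisability thus depends only on whether $\bar\mu$ belongs to the \emph{stability region}
\[
\mathcal R=\R_{>0}^F\cap\bigcup_{h\text{ reachable}}\inter\mathcal C_h.
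\]
By an open (rational) polyhedral cone, we mean the interior of a cone generated by finitely many (rational) vectors.

\begin{theorem}
\label{thm:regions}
In the setting of this Section, $\mathcal R$ is a finite union of open polyhedral cones, which are rational if $G$ has integer entries. Conversely, every finite union of open rational polyhedral cones contained in $\R_{>0}^F$ is the stability region of a model with integer weights.
\end{theorem}
\begin{proof}
For a strongly connected subgraph $\Gamma$, let $W_\Gamma$ be the space of its circulations $f$ with $G[f]_K=0$. Keep those $\Gamma$ for which $W_\Gamma$ contains a positive circulation and $G[W_\Gamma]=\R^F$. By Condition \eqref{eq:circcond}, $\mathcal R$ is the intersection of $\R_{>0}^F$ with the union of the sets $\{G[f]\mid f\in W_\Gamma\text{ positive}\}$ over these finitely many $\Gamma$. Linear maps commute with relative interiors of convex sets. So each of these sets is the interior of the polyhedral cone $\{G[f]\mid f\in W_\Gamma,\ f\geq0\}$, which is rational when $G$ is.

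Conversely, for $j=1,\ldots,r$, let $U_j$ be the interior of the cone generated by finitely many vectors $m_{j,i}\in\N^F$. Take scarce classes $\mathsf o$ and $\mathsf c_j,\mathsf c_j'$ for $j\leq r$, and let $\kappa$ consist of one item of class $\mathsf o$. Write $x\to x'$ for the matching type that consumes $x$ and produces $x'$, and take the types
\[
\mathsf o\to\mathsf c_j,\qquad\mathsf c_j+m_{j,i}\to\mathsf c_j',\qquad\mathsf c_j'\to\mathsf c_j.
\]
Every reachable stock is a single item. There is no non-empty loop at $\mathsf o$, and the cone at $\mathsf c_j$ or at $\mathsf c_j'$ is generated by the $m_{j,i}$. Hence $\mathcal R=\bigcup_jU_j$.
\end{proof}

\subsection{Arrival-rate agnostic policies}

The policy of \cite{NB2} is maximally stable without knowing $\mu$. With scarce items, some decisions cannot be undone, and they have to be taken after finitely many observations. We show that this is the only obstacle.

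\begin{lemma}
\label{lem:agnostic-nec}
Let $\mathcal M$ be a non-empty family of mutually absolutely continuous laws. Suppose that one policy stabilises $(G,\mu,z)$ for every $\mu\in\mathcal M$, with a compact set that may depend on $\mu$. Then there is a reachable stock $h$ such that $\bar\mu\in\inter\mathcal C_h$ for every $\mu\in\mathcal M$.
\end{lemma}
\begin{proof}
Write $\P_\mu$ for the probability under the arrival law $\mu$. For each $t$, these measures have the same null sets in $\mathcal H_t$.

Fix $\mu^0\in\mathcal M$, with compact set $C^0$. Let $H$ be the set of stocks $h$ such that $\P_{\mu^0}(Z(t)\in C^0,\ Z_K(t)=h)>0$ for some $t$. It is finite and non-empty, and its elements are reachable. Since reachability is a preorder, there is $h\in H$ with the following property: if $h'\in H$ is reachable from $h$, then $h$ is reachable from $h'$. Choose $T$ such that $B=\{Z(T)\in C^0,\ Z_K(T)=h\}$ has positive probability under $\P_{\mu^0}$, and hence under every $\P_\mu$.

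Under $\P_{\mu^0}$, the process $Z_K$ visits $H$ at arbitrarily large times. So, for each $t\geq T$, the stock $h$ is reachable from $Z_K(t)$ almost surely on $B$. The exceptional event belongs to $\mathcal H_t$. The same statement therefore holds under every $\P_\mu$.

Now let $\mu\in\mathcal M$, with compact set $C$, and suppose that $\bar\mu\notin\inter\mathcal C_h$. Some non-zero $\eta\in\R^F$ is then non-negative on $\mathcal C_h$ and has $\langle\eta,\bar\mu\rangle\leq0$. Only finitely many stocks $h'$ occur in $C$. For each of them from which $h$ is reachable, fix a word $u_{h'}$ that witnesses this. Almost surely on $B$, if $t\geq T$ and $Z(t)\in C$, the word executed during $(T,t]$ followed by $u=u_{Z_K(t)}$ is a loop at $h$. Thus
\[
\langle\eta,\ Z(T)+S(t)-S(T)-Z(t)+G_u\rangle\geq0.
\]
The vectors $Z(T)$, $Z(t)$ and $G_u$ are bounded here. By Lemma \ref{lem:walk}, $\eta$ is orthogonal to $L=\R^F$, a contradiction.
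\end{proof}

\begin{lemma}
\label{lem:agnostic-suf}
For every reachable stock $h$, there is a compact set $C$ such that $\Phi_C$ stabilises $(G,\mu,z)$ for all $\mu$ with $\bar\mu\in\inter\mathcal C_h$.
\end{lemma}
\begin{proof}
We may assume that there is such a law $\mu^0$. Apply the construction of Lemma \ref{lem:sufficiency} to $\mu^0$, with loops at $h$. It gives $\pi$, $\beta$, $c$, a matrix $M^0$ with $k_0$ columns, and $C=c+M^0[0,1]^{k_0}$. We show that this set $C$ works for every $\mu$ in the statement.

Take loops $w_1,\ldots,w_k$ at $h$ that satisfy Condition \eqref{eq:loopcond} for $\mu$. Let $M$ be their matrix and $g$ the corresponding gauge, for which \eqref{eq:gauge} holds. Put $\beta'=\max(\beta,a\sum_i|w_i|)$, and consider
\[
c'=c+n'\bar\mu^0,\qquad C'=c'+M[0,1]^k.
\]
The vector $\bar\mu^0$ is positive on $F$ and interior to $M^0\R_{\geq0}^{k_0}$, while $M[0,1]^k$ is a bounded subset of $\R^F$. For $n'$ large, we thus have $c'_v\geq3\beta'$ on $F$ and $C'-c\subseteq M^0\R_{\geq0}^{k_0}$. By Lemma \ref{lem:interleave} for $M^0$, every point of $C'$ can be led into $C$.

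The set $Y=C\cup\{z-G_\pi\}$ is compact, and $Y-c'\subseteq\R^F=L$. Choose $n\geq0$ such that $g(y-c')\leq n$ on $Y$. If $y\in Y$ and $g(s)\leq-n$, then $g(y+s-c')\leq0$. By \eqref{eq:gauge}, we have $y+s\geq c'$ and $y+s-c'\in M\R_{\geq0}^k$. Lemma \ref{lem:interleave} for $M$ leads $y+s$ into $C'$, and from there into $C$.

For $y=z-G_\pi$ we also get $z+s\geq c'+G_\pi$, which is at least $2\beta$ on $F$. Hence $\pi$ is admissible at $z+s$, and it leads to $y+s$. The hypothesis of Lemma \ref{lem:waiting} is therefore satisfied.
\end{proof}

\begin{theorem}
\label{thm:agnostic}
In the setting of this Section, a single policy stabilises every non-degenerate law with mean in $\mathcal R$ if and only if $\mathcal R=\R_{>0}^F\cap\inter\mathcal C_h$ for one reachable stock $h$. The policy can then be taken of the form $\Phi_C$.
\end{theorem}
\begin{proof}
Both statements are true when $\mathcal R$ is empty. Otherwise, sufficiency is Lemma \ref{lem:agnostic-suf}. For necessity, apply Lemma \ref{lem:agnostic-nec} to the laws with mean in $\mathcal R$ under which exactly one item arrives at each step. These laws have the same finite support, and every point of $\mathcal R$ is a positive multiple of the mean of one of them.
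\end{proof}

\begin{remark}
The condition always holds when every class is fed, and it fails whenever $\mathcal R$ is not convex. Convexity is not sufficient. Apply the construction of Theorem \ref{thm:regions} to $U_1=\{0<x_1<2x_2\}$ and $U_2=\{0<x_2<2x_1\}$. Every non-degenerate law of finite mean can then be stabilised, but no policy stabilises them all.
\end{remark}

\section{Complexity of stabilisability}
\label{sec:complexity}

\subsection{Integer weights}

For rational data, Condition \eqref{eq:circcond} can be checked by finitely many linear programs, but the coverability graph may be extremely large. A better algorithm comes from Condition \eqref{eq:loopcond} and three known results.

A vector addition system is a finite set of actions in $\Z^d$, and a run is a sequence of points of $\N^d$ whose successive differences are actions. A vector $y$ is \emph{coverable} from $x$ if some run goes from $x$ to a point $y'\geq y$. Let $a_0$ bound the absolute values of the entries of the actions. There is a universal polynomial $q$ for which the following hold.
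\begin{itemize}
\item (Lipton \cite{Lipton}.) Deciding coverability is EXPSPACE-hard.
\item (Rackoff \cite{Rackoff}.) If $y$ is coverable from $x$, then it is covered by a run of length at most $(2+a_0+\|y\|)^{2^{q(d)}}$.
\item (Leroux \cite{Leroux19}; see also \cite[Remark 12]{Leroux22}.) If there are runs from $x$ to $y$ and from $y$ to $x$, then there is a run from $x$ to $y$ of length at most $\|x-y\|(2+a_0)^{2^{q(d)}}$.
\end{itemize}

\begin{theorem}
\label{thm:expspace}
Given $G\in\Z^{V\times E}$, $z\in\N^V$, and a finitely supported law $\mu\neq\delta_0$ on $\N^V$ with rational probabilities, all written in binary, deciding whether $(G,\mu,z)$ is stabilisable is EXPSPACE-complete. Hardness holds even with one fed class, which receives one item at each step.
\end{theorem}
\begin{proof}
\emph{Hardness.} Take a vector addition system, a starting point $x$ and a target $y$. Make each coordinate a class without arrivals, and each action a matching type with the same effect. Add a fed class $\mathsf u$, two classes $\mathsf c,\mathsf c'$ without arrivals, and the types
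\begin{equation}
\label{eq:gadget}
y\to\mathsf c,\qquad\mathsf c+\mathsf u\to\mathsf c',\qquad\mathsf c'\to\mathsf c.
\end{equation}
The initial buffer is $x$. If $y$ is coverable, we can produce an item of class $\mathsf c$ and then remove each arrival at once, so that the buffer stays constant. If not, no item of class $\mathsf u$ is ever consumed.

\emph{Membership.} Take $K=V\setminus F$. Let $m$ be an integer vector of polynomial size that is a positive multiple of $\bar\mu$. Let $\mathcal U$ be the list made of $m$, the non-zero atoms of $\mu$, and their opposites. For $u\in\mathcal U$, call a loop $w$ a \emph{$u$-loop} if $G_w=im+ju$ for some integers $i\geq0$ and $j\geq1$.

We claim that Condition \eqref{eq:loopcond} holds if and only if some reachable stock has a $u$-loop for every $u\in\mathcal U$. Assume the condition, with $M$ injective (Lemma \ref{lem:circ-to-loop}). For a large integer $i$, the solution $x$ of $Mx=im+u$ is positive and rational, and clearing its denominators gives a $u$-loop. Conversely, let $w_u$ be $u$-loops at a reachable stock, with coefficients $i_u$ and $j_u$. The members of $\mathcal U$ sum to $m$, so
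\[
\sum_{u\in\mathcal U}\frac{1}{j_u}G_{w_u}=\Big(1+\sum_{u\in\mathcal U}\frac{i_u}{j_u}\Big)m.
\]
Thus $\bar\mu$ is a positive combination of the $G_{w_u}$. Their span contains $m$, hence every atom, hence $L$. This proves the claim.

Next we shorten these loops. Let $w$ be a $u$-loop at $h$. Consider the vector addition system on $\N^V$ with actions $m$, $u$ and $-G_e$ for $e\in E$. Let $x\in\N^V$ equal $h$ on $K$ and be sufficiently large on $F$. The action $u$ goes from $x$ to $x+u$. Using $u$ another $j-1$ times, then $m$ exactly $i$ times, and then $w$, we come back to $x$. By Leroux's bound, there is a run from $x+u$ to $x$ of length at most $D$, where $D$ is doubly exponential in a polynomial of the input size and does not depend on $x$. The actions $m$ and $u$ vanish on $K$. Erasing them from this run leaves a $u$-loop at $h$ of length at most $D$, with coefficients at most $D+1$. This word is also a loop at the stock $h'$ given by $h'_v=\min(h_v,aD)$.

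Loops persist when the stock increases. The model is therefore stabilisable if and only if there is $h'\in\{0,\ldots,aD\}^K$ such that some reachable stock is at least $h'$, and $h'$ has, for each $u\in\mathcal U$, a $u$-loop with length and coefficients at most $D+1$. By Rackoff's bound, the first property is also witnessed by a word of doubly exponential length. A nondeterministic algorithm guesses $h'$ and the coefficients, and then guesses these words letter by letter, storing only their current length and net consumption. All these numbers have exponentially many bits. Savitch's theorem completes the proof.
\end{proof}

\subsection{Irrational weights on scarce classes}
\label{sub:irrational}

In this Subsection only, we drop the integrality of the weights on the scarce classes. A bounded real stock can then encode an unbounded integer, as a point on the orbit of an irrational rotation. Irrational constants are known to have a similar effect on timed automata \cite{Miller}.

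\begin{theorem}
\label{thm:undecidable}
Let $\theta=\sqrt2-1$. It is undecidable whether $(G,\mu,z)$ is stabilisable, for $z\in\{0,1\}^V$ and weights in $\{0,\pm1,\pm\theta,\pm(1-\theta)\}$. This holds even if a single fed class receives one item at each step, and only six classes, all without arrivals, carry non-integer weights.
\end{theorem}
\begin{proof}
We reduce from the halting problem for two-counter machines started with empty counters, which is undecidable \cite{Minsky}.

A \emph{dial} is a pair of classes with contents $(x,1-x)$, initially $(0,1)$. It represents the integer $n$ such that $x\equiv n\theta\pmod1$, which is unique since $\theta$ is irrational. We use three operations, each with two variants.
\begin{itemize}
\item \emph{Increment:} add $\theta$ or $\theta-1$ to $x$.
\item \emph{Decrement:} add $-\theta$ or $1-\theta$ to $x$.
\item \emph{Zero check:} add $1$ or $-1$ to $x$.
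\end{itemize}
The opposite amount is added to the second class, so a variant is admissible exactly when it keeps $x$ in $[0,1]$. An increment and a decrement always have an admissible variant, and they change $n$ by $1$ and $-1$ respectively. A zero check has an admissible variant if and only if $x\in\{0,1\}$, that is, $n=0$. It leaves $n$ unchanged.

Take three dials, of which two hold the counters and the third holds an auxiliary integer $n'$. Take also one class for each control state, with a single item in the class of the initial state. Each variant of a step is a matching type, which acts on a dial and moves the control item to a different class.

An increment instruction is a single step. An instruction ``if $n=0$, go to $p$; otherwise decrement $n$ and go to $p'$'' has two branches. The first is a zero check on $n$, leading to $p$. The second uses fresh control states, leads to $p'$, and consists of the following steps:
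\begin{enumerate}
\item decrement $n$;
\item repeat any number of times: decrement $n$, increment $n'$;
\item check that $n=0$;
\item repeat any number of times: increment $n$, decrement $n'$;
\item check that $n'=0$.
\end{enumerate}
From $n=n_0\geq0$ and $n'=0$, this branch can be completed if and only if $n_0\geq1$. It then ends with $n=n_0-1$ and $n'=0$. The control item can therefore reach the class $\mathsf c$ of the halting state if and only if the machine halts.

Finally, add the classes $\mathsf u$ and $\mathsf c'$ and the last two types of \eqref{eq:gadget}. As in the proof of Theorem \ref{thm:expspace}, the model is stabilisable if and only if an item of class $\mathsf c$ can be produced.
\end{proof}

\section{Continuous-time matchings}
\label{sec:continuous}

As in \cite[Section 8]{NB2}, let the cumulative input $(S(t))_{t\geq0}$ now be a subordinator with values in $\R_{\geq0}^V$. We only ask that the law $\mu$ of $S(1)$ have a finite non-zero mean. A policy executes finitely many matchings in each bounded time interval, each of them admissible when it is made, and the word executed up to time $t$ is $\mathcal H_t$-measurable. Stability is defined as before, with real $T$ and $t$.

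\begin{theorem}
\label{thm:continuous}
Let $G$ and $\kappa$ be as in Theorem \ref{thm:main}. The continuous-time model is stabilisable from some $z$ with $z_K=\kappa$ if and only if $\mu$ satisfies the equivalent Conditions \eqref{eq:circcond} and \eqref{eq:loopcond}. In that case there is $N$ such that, for every period $\Delta>0$ and every $z$ with $z_K=\kappa$ and $z_v\geq N$ on $J$, the model is stabilised by a policy $\Phi_C$ applied at the times $\Delta,2\Delta,\ldots$
\end{theorem}
\begin{proof}
In the proof of Lemma \ref{lem:walk}, $X$ is now an integrable L\'evy process. Right-continuity gives $X(T'+\sigma)-X(T')\geq1$. Wald's identity $\E[X(\tau)]=\E[X(1)]\,\E[\tau]$ holds for such a process and any stopping time $\tau$ of finite mean \cite{Hall}. So Lemma \ref{lem:walk} remains true. The proof of Lemma \ref{lem:necessity} then applies unchanged, with $T$ and $T'$ integers and $t$ real. This proves necessity.

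Conversely, $S(\Delta)$ has mean $\Delta\bar\mu$. Its support spans $L$, because a L\'evy process $\langle\eta,S(t)\rangle$ that vanishes almost surely at one positive time does so at all times. Condition \eqref{eq:loopcond} thus holds for the law of $S(\Delta)$, with the same loops. Lemma \ref{lem:sufficiency} applies to the sampled model, with $N=4\beta$ independent of $\Delta$. Given a real time $T$, let $T^+$ be the next review time. By Lemma \ref{lem:waiting}, the expected time to reach $C$ from $T^+$ is at most a constant times $1+\|Z(T^+)\|$. Moreover,
\[
\|Z(T^+)\|\leq\max_{y\in C}\|y\|+\|Z(T)\|+\|S(T^+)-S(T)\|,
\]
and the right-hand side has a finite conditional expectation given $\mathcal H_T$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have characterised the stability of general-weight matching models from a prescribed stock, for i.i.d.\ batches of finite mean and integer weights on the scarce classes. The conservation equation is still the heart of the criterion, but it must be solved by a circulation on the coverability graph. With abundant stock this graph has a single node, and the known criterion reappears. With scarce stock, the stability region may be disconnected, the arrival rates may have to be known in advance, and the decision problem is EXPSPACE-complete.

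Some questions remain. Theorem \ref{thm:agnostic} covers only non-degenerate laws and $J=\emptyset$. We have not considered batches of infinite mean. Lastly, the policies $\Phi_C$ were chosen for the simplicity of their analysis, and we make no claim about their queue lengths or the cost of computing their decisions. It would be useful to identify classes of production networks for which Condition \eqref{eq:circcond} can be checked in polynomial time.

\end{document}
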